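\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotic dominance of the Gibbs posterior mean over the M-estimator in cube-root problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum clinically important difference (MCID) can be estimated by minimizing an empirical risk or by averaging the Gibbs posterior built from that risk. Both estimators converge at rate $n^{-1/3}$ in the smooth case, and we determine which is more accurate. We consider cube-root problems of any fixed dimension, with a bounded loss and a locally quadratic population risk. Under standard regularity conditions, for every $\beta>0$, the posterior mean with learning rate $\beta n^{-1/3}$ has strictly smaller limiting excess risk than the M-estimator, by an explicit margin. No deterministic learning rate of larger order than $n^{-2/3}$ makes it asymptotically worse. For a scalar parameter, every such rate whose equal-tailed credible intervals have coverage bounded away from zero gives a strict improvement in mean squared error. The proof analyzes the limiting Gaussian criterion as seen from a posterior draw.
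\end{abstract}

\section{Introduction}
\label{S:intro}

The minimum clinically important difference, or MCID, is the threshold on a diagnostic measure that best predicts whether a patient will report a benefit from treatment. \citet{hedayat} define it as the minimizer of a misclassification risk and estimate it by empirical risk minimization. \citet{sm2017} replace the minimization by a Gibbs posterior, in which the empirical risk, multiplied by a learning rate, takes the place of the negative log-likelihood \citep{bissiri}. They prove the same convergence rate for the posterior mean as for the M-estimator, namely $n^{-1/3}$ in the smooth case. Their simulations suggest that the learning rate can be lowered until credible intervals are calibrated, at no cost in estimation accuracy. Convergence rates cannot confirm this, and they cannot say whether the Gibbs posterior gains anything over the estimator it replaces.

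The comparison is understood in two neighboring settings. In regular problems the posterior mean and the M-estimator are equivalent to first order \citep{ch2003}. In correctly specified nonregular models, Bayes estimators are efficient and maximum likelihood generally is not \citep{ih1981,hirano}. That result rests on the optimality of Bayes rules, so it requires the criterion to be a likelihood. The MCID belongs to a third class, the cube-root problems of \citet{kp1990}, which also contains the maximum score estimator of \citet{manski}. Here the two estimators need not be equivalent, and no multiple of the limiting criterion is a log-likelihood ratio.

The closest earlier work is that of \citet{jpw2015}, who derived the limit laws of Gibbs posterior means in cube-root problems and found three regimes. If the learning rate is of larger order than $n^{-1/3}$, the limit is that of the M-estimator. For suitable rates of smaller order, and with enough smoothness, the posterior mean is asymptotically normal and converges faster. At the critical order $n^{-1/3}$ its limit is a ratio of two exponential integrals of a Gaussian field. This is the case that matters for calibrated inference, since it is where credible intervals for the MCID can have their nominal coverage (Corollary~\ref{crl:cover}). Later work on Gibbs posteriors has treated concentration rates \citep{sm2023} and the selection of the learning rate \citep{sm2019,ms2022,tanaka}. We know of no result that orders the two limiting risks throughout the critical regime, even in one dimension.

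In this paper we show that the posterior mean is strictly better throughout that regime. The conclusion holds for every value of the constant in the learning rate, in every fixed dimension, and for every nondegenerate Hessian and noise covariance. Accuracy is measured by expected excess risk, which is asymptotically proportional to mean squared error when the parameter is scalar.

The proof has two parts. First, symmetries of the limit reduce the comparison to an inequality of Wilks type: on average, the log posterior density at its mode must exceed its value at a posterior draw by more than half the dimension. In a regular problem the gap is exactly half the dimension. Second, we prove this inequality by coupling the criterion, as seen from a posterior draw, with a Gaussian field independent of that draw, and then constructing a step that climbs far enough on that field.

Section~\ref{S:setup} describes the class of problems. Section~\ref{S:gibbs} states the results, and Section~\ref{S:examples} applies them to the MCID and its personalized version. Section~\ref{S:discuss} discusses their limits. All proofs are in the Appendix.

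\section{Cube-root problems}
\label{S:setup}

\subsection{Notation and definitions}

The data are $n$ independent observations from $P$, with empirical measure $\PP_n$ and empirical process $\GG_n=n^{1/2}(\PP_n-P)$. The loss $\ell_\theta$ is jointly measurable in the observation and in $\theta\in\Theta$, where $\Theta\subset\RR^d$ is compact and convex. Write $R(\theta)=P\ell_\theta$ and $R_n(\theta)=\PP_n\ell_\theta$. The target $\theta^\star$ minimizes $R$ and is interior to $\Theta$. The expected excess risk of an estimator $\theta_n$ is
\[ \mathcal E(\theta_n)=\E\{R(\theta_n)-R(\theta^\star)\}. \]
Throughout, $|\cdot|$ is the Euclidean norm, $\preceq$ is the order on symmetric matrices, and $\lesssim$ is inequality up to a constant. The following is a version of the conditions of \citet{kp1990}.

\begin{assumption}
\label{asp:risk}
We have $R(\theta)-R(\theta^\star)\gtrsim|\theta-\theta^\star|^2$ on $\Theta$, and there is a positive definite matrix $V$ such that $R(\theta^\star+u)-R(\theta^\star)=\frac12u^\top Vu+O(|u|^3)$.
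\end{assumption}

\begin{assumption}
\label{asp:loss}
The functions $\ell_\theta$ form a uniformly bounded VC-subgraph class. For $\delta>0$, the class $\{\ell_\theta-\ell_{\theta^\star}:|\theta-\theta^\star|\le\delta\}$ has an envelope $F_\delta$ with $PF_\delta^2\lesssim\delta$. As $\delta\downarrow0$,
\[ \delta^{-1}P(\ell_{\theta^\star+\delta s}-\ell_{\theta^\star+\delta t})^2\to\Sigma(s-t) \]
locally uniformly in $(s,t)$, where $\Sigma$ is continuous and $\Sigma(t)>0$ for $t\ne0$.
\end{assumption}

Necessarily $\Sigma(ct)=|c|\Sigma(t)$. By Schoenberg's theorem $e^{-\Sigma}$ is a characteristic function, and by homogeneity it is that of a symmetric $1$-stable law. The spectral representation of such laws \citep[Chapter~2]{st1994} gives a finite symmetric measure $\mu$ on the unit sphere with
\begin{equation}
\label{eq:spectral}
\Sigma(V^{-1/2}t)=\int|v^\top t|\,\mu(dv).
\end{equation}
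In particular $\Sigma$ is a norm. The matrix $\Omega=\int vv^\top\mu(dv)$ is positive definite. Its eigenvalues $\lambda_1,\ldots,\lambda_d$ measure the noise relative to the curvature of the risk.

\subsection{The M-estimator and its limit}

Let $\hat\theta_n$ be any estimator with $R_n(\hat\theta_n)\le\inf_\Theta R_n+n^{-1}$. Let $G$ be the continuous centered Gaussian field on $\RR^d$ with covariance
\[ K(s,t)=\tfrac12\{\Sigma(s)+\Sigma(t)-\Sigma(s-t)\}. \]
It has stationary increments, and $G(c\,\cdot)$ has the law of $c^{1/2}G$ for $c>0$. Put
\[ H(t)=G(t)-\tfrac12t^\top Vt,\qquad \hat t=\arg\max_tH(t),\qquad \rho(\infty)=\E(\hat t^\top V\hat t). \]
The maximizer is almost surely unique, and $n^{1/3}(\hat\theta_n-\theta^\star)$ converges in distribution to $\hat t$ \citep{kp1990}. For $d=1$ this is a scaled Chernoff law.

\section{Efficiency of the Gibbs posterior mean}
\label{S:gibbs}

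\subsection{Posterior construction and limiting risk}
\label{SS:limit}

For a deterministic learning rate $\omega_n>0$ and a prior density $\pi_0$ on $\Theta$, the Gibbs posterior and its mean are
\[ \Pi_n(d\theta)\propto e^{-n\omega_nR_n(\theta)}\pi_0(\theta)\,d\theta,\qquad \tilde\theta_n=\int\theta\,\Pi_n(d\theta). \]

\begin{assumption}
\label{asp:prior}
We have $\pi_0(\theta^\star)>0$ and $|\pi_0(\theta)-\pi_0(\theta^\star)|\lesssim|\theta-\theta^\star|$ on $\Theta$.
\end{assumption}

For $0<\beta<\infty$, the corresponding limit objects are
\[ f_\beta(t)=\frac{e^{\beta H(t)}}{\int e^{\beta H(s)}\,ds},\qquad m_\beta=\int tf_\beta(t)\,dt,\qquad \rho(\beta)=\E(m_\beta^\top Vm_\beta). \]
Set $\rho(0)=0$. The three regimes in the next result are those of \citet{jpw2015}. We include a proof because we need convergence of risks.

\begin{proposition}
\label{prop:limit}
Under Assumptions~\ref{asp:risk}--\ref{asp:prior}, $n^{2/3}\mathcal E(\hat\theta_n)\to\frac12\rho(\infty)$. If $n^{2/3}\omega_n\to\infty$ and $n^{1/3}\omega_n\to\beta\in[0,\infty]$, then $n^{2/3}\mathcal E(\tilde\theta_n)\to\frac12\rho(\beta)$.
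\end{proposition}

\begin{proof}
See Appendix~\ref{proofs:limit}.
\end{proof}

\subsection{Dominance}
\label{SS:main}

Since $\E e^{\beta H(t)}=\exp\{\frac12\beta^2\Sigma(t)-\frac12\beta t^\top Vt\}$ is not identically one, $e^{\beta H}$ is never a likelihood ratio process. So the classical argument for the optimality of a posterior mean does not apply to $m_\beta$. Our main result is that $m_\beta$ nevertheless always improves on $\hat t$.

\begin{theorem}
\label{thm:main}
For every $d\ge1$, every positive definite $V$, every norm $\Sigma$ of the form \eqref{eq:spectral} and every $\beta\in(0,\infty)$,
\[ \rho(\infty)-\rho(\beta)\ \ge\ \frac1{40\beta}\sum_{j=1}^d\frac{\beta^{3/2}\lambda_j}{1+\beta^{3/2}\lambda_j}\ >\ 0. \]
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:main}.
\end{proof}

The starting point is part (a) of the next proposition. Given $G$, let $T$ and $T'$ be independent draws from $f_\beta$.

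\begin{proposition}
\label{prop:identities}
In the setting of Theorem~\ref{thm:main}:
\begin{itemize}
\item[(a)] $\beta\,\E\{H(\hat t)-H(T)\}=\frac d2+\frac32\beta\{\rho(\infty)-\rho(\beta)\}$;
\item[(b)] $\rho(\beta)=\frac14\beta\,\E\Sigma(T-T')\le(\beta/8)^{1/2}\tr\Omega$;
\item[(c)] $\liminf_{\beta\to\infty}\beta\{\rho(\infty)-\rho(\beta)\}\le d$.
\end{itemize}
\end{proposition}

\begin{proof}
See Appendix~\ref{proofs:main}.
\end{proof}

Part (b) gives dominance when $\beta$ is small. For larger $\beta$ the two risks are close and neither is available in closed form in general, so their difference has to be bounded directly. As $\beta\to\infty$, the bound in Theorem~\ref{thm:main} is asymptotic to $d/(40\beta)$. By part (c), the order $d/\beta$ cannot be improved.

By part (a), it suffices to find a random step $s$ for which $\beta\{H(T+s)-H(T)\}$ has mean greater than $d/2$. The difficulty is that $T$ is selected for having a large value of $G$, so the field tends to fall away from it. Lemma~\ref{lem:couple} shows that this selection subtracts at most a cone and an adapted linear function from a Gaussian field independent of $T$. Lemma~\ref{lem:point} constructs a point at which such a field is large and whose law is exactly normal. Our step is the sum of that point and a linear shrinkage of $T$.

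\subsection{On scaling the loss function}
\label{SS:scale}

Theorem~\ref{thm:main} has no exceptional values of $\beta$. It therefore yields a statement about arbitrary sequences of learning rates.

\begin{theorem}
\label{thm:all}
Under Assumptions~\ref{asp:risk}--\ref{asp:prior}, every deterministic sequence $\omega_n$ with $n^{2/3}\omega_n\to\infty$ satisfies
\begin{equation}
\label{eq:ratio}
\limsup_{n\to\infty}\frac{\mathcal E(\tilde\theta_n)}{\mathcal E(\hat\theta_n)}\le1 .
\end{equation}
The inequality is strict if and only if $\omega_n=O(n^{-1/3})$. For $d=1$, the same statements hold for the ratio of mean squared errors.
\end{theorem}

\begin{proof}
See Appendix~\ref{proofs:scale}.
\end{proof}

The lower limit on $\omega_n$ keeps the bias of the posterior mean, which can be of order $(n\omega_n)^{-1}$, below $n^{-1/3}$. We can now answer the question whether calibration costs accuracy.

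\begin{corollary}
\label{crl:cover}
Under the conditions of Theorem~\ref{thm:all}, let $d=1$ and $\alpha\in(0,1)$. Let $c_n$ be the coverage probability of the equal-tailed $1-\alpha$ credible interval.
\begin{itemize}
\item[(a)] If $\liminf c_n>0$, then \eqref{eq:ratio} is strict.
\item[(b)] If $c_n\to1-\alpha$, then $\omega_n\asymp n^{-1/3}$. There is a $\beta\in(0,\infty)$, depending on $P$ and $\alpha$, for which $\omega_n=\beta n^{-1/3}$ gives $c_n\to1-\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
See Appendix~\ref{proofs:scale}.
\end{proof}

\section{Examples}
\label{S:examples}

\emph{Example 1: the MCID.} Let $X$ be the diagnostic measure, with density $p$, and let $Y\in\{-1,1\}$ be the reported outcome. The loss is $\ell_\theta=1\{Y\ne\sign(X-\theta)\}$. Suppose that $\eta(x)=P(Y=1\mid X=x)$ is nondecreasing, that $\eta(\theta^\star)=\frac12$, and that $p$ and $\eta'$ are positive and Lipschitz near $\theta^\star$. Then $R(\theta)-R(\theta^\star)=\int_{\theta^\star}^\theta(2\eta-1)p$, and $(\ell_\theta-\ell_{\theta'})^2$ is the indicator that $X$ lies between $\theta$ and $\theta'$. Assumptions~\ref{asp:risk}--\ref{asp:loss} follow, with
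\[ V=2p(\theta^\star)\eta'(\theta^\star),\qquad \Sigma(t)=p(\theta^\star)|t|,\qquad \lambda_1=\{p(\theta^\star)/2\eta'(\theta^\star)\}^{1/2}. \]
Chernoff's law has variance $0.2635\ldots$ \citep{gw2001}, so $\rho(\infty)=0.664\ldots\times\lambda_1^{2/3}$. With $b=\beta\lambda_1^{2/3}$, Theorem~\ref{thm:main} and Proposition~\ref{prop:identities}(b) bound the limiting ratio of mean squared errors by
\[ \frac{\rho(\beta)}{\rho(\infty)}\le\min\Bigl\{0.54\,b^{1/2},\ 1-\frac{b^{1/2}}{27(1+b^{3/2})}\Bigr\}. \]

\medskip
\noindent\emph{Example 2: the linear personalized MCID.} Let the threshold be $\theta^\top Z$, where $Z\in\RR^d$ is a bounded covariate vector with $\E(ZZ^\top)$ nonsingular. The loss is $1\{Y\ne\sign(X-\theta^\top Z)\}$, and $\hat\theta_n$ is the maximum score estimator with one coefficient normalized. Suppose that $\eta(x,z)=P(Y=1\mid X=x,Z=z)$ is nondecreasing in $x$ and equals $\frac12$ at $x=z^\top\theta^\star$. On a strip of fixed width around this boundary, suppose that the conditional density $p(x\mid z)$ and $\partial_x\eta(x,z)$ are bounded, bounded away from zero and Lipschitz in $x$, uniformly in $z$. Conditioning on $Z$ in Example~1 verifies Assumptions~\ref{asp:risk}--\ref{asp:loss}, with
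\[ V=2\E\{p(Z^\top\theta^\star\mid Z)\,\partial_x\eta(Z^\top\theta^\star,Z)\,ZZ^\top\},\qquad \Sigma(t)=\E\{p(Z^\top\theta^\star\mid Z)\,|Z^\top t|\}. \]
So, for any $\beta>0$ and all large $n$, the rule based on the posterior mean with $\omega_n=\beta n^{-1/3}$ misclassifies a new patient with smaller probability than the rule based on $\hat\theta_n$. The covariates may be discrete, and no symmetry of their distribution is needed.

\section{Conclusion}
\label{S:discuss}

In smooth cube-root problems, averaging the Gibbs posterior at any learning rate of the critical order is strictly more efficient than minimizing the empirical risk. For the MCID, every deterministic rate covered by Corollary~\ref{crl:cover} that calibrates the credible intervals also improves the point estimate.

The results are asymptotic, for fixed $P$ and $d$, and the local quadratic form of the risk matters. If, for $d=1$, the limiting drift has different curvatures on the two sides of zero, rescaling shows that $\beta^{1/2}m_\beta$ tends in probability to a nonzero constant as $\beta\to0$. Dominance then fails for small $\beta$. Data-dependent learning rates, including the bootstrap choice of \citet{sm2019}, are not covered.

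Two questions about the limit remain open. We do not know whether $\rho$ is increasing. For $d>1$, we do not know whether dominance holds for every quadratic loss, and not only for the one given by the excess risk.

\appendix

\section{Technical details and proofs}

\subsection{Preliminary results}

The first lemma is deterministic and supplies all the integrability that we need.

\begin{lemma}
\label{lem:tail}
Fix $c,C,\beta_0>0$. On a Borel set containing the unit ball, suppose that
\[ -L(1+|t|)-C|t|^2\le h(t)\le L(1+|t|)-c|t|^2 \]
and $0\le k\le C$, with $k\ge c$ on the unit ball. For $\beta\ge\beta_0$, let $\Pi$ have density proportional to $ke^{\beta h}$ on that set. There is $C'=C'(c,C,\beta_0,d)$ such that
\[ \Pi(|t|>r)\le C'e^{-\beta_0cr^2/4}\quad\text{for } r\ge C'(1+L), \]
and every $t$ with $h(t)\ge\sup h-1$ satisfies $|t|\le C'(1+L)$. In particular, $\int|t|^j\,d\Pi\lesssim(1+L)^j$ for each $j\ge1$.
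\end{lemma}

\begin{proof}
On the unit ball $h\ge-2L-C$. If $C'$ is large and $|t|\ge C'(1+L)$, then $h(t)\le-2L-C-1-c|t|^2/2$. This gives the claim about near-maximizers. It also bounds the density of $\Pi$ at such $t$ by a constant times $e^{-\beta_0c|t|^2/2}$.
\end{proof}

The variable $\sup_{|t|\le2^i}|G(t)|$ has the law of $2^{i/2}\sup_{|t|\le1}|G(t)|$. Summing over dyadic shells shows that
\[ L=\sup_t|G(t)|/(1+|t|) \]
has moments of all orders. The empirical counterpart is
\[ L_{n,\delta}=\sup_{\theta\in\Theta}\frac{|\GG_n(\ell_\theta-\ell_{\theta^\star})|}{\delta^{1/2}(1+|\theta-\theta^\star|/\delta)}. \]

\begin{lemma}
\label{lem:emp}
Under Assumptions~\ref{asp:risk}--\ref{asp:loss}, each moment of $L_{n,\delta}$ is bounded uniformly in $n$ and $\delta\ge n^{-1}$. The process $H_n(t)=-n^{2/3}\{R_n(\theta^\star+n^{-1/3}t)-R_n(\theta^\star)\}$ converges weakly to $H$ in the uniform norm on each ball.
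\end{lemma}

\begin{proof}
We may take the envelopes uniformly bounded. Write $\|\cdot\|_j$ for the $L_j$ norm, $j\ge2$. The maximal inequality for classes with a bounded uniform entropy integral \citep[Theorem~2.14.1]{vw1996}, followed by Rosenthal's inequality, gives
\[ \Bigl\|\sup_{|\theta-\theta^\star|\le\delta}|\GG_n(\ell_\theta-\ell_{\theta^\star})|\Bigr\|_j\lesssim\|(\PP_nF_\delta^2)^{1/2}\|_j\lesssim(\delta+n^{-1})^{1/2}. \]
Applying this at the radii $2^i\delta$ gives $\|L_{n,\delta}\|_j\lesssim\sum_{i\ge0}2^{-i/2}$.

For $|t|\le r$, the functions $n^{1/6}(\ell_{\theta^\star+n^{-1/3}t}-\ell_{\theta^\star})$ form VC classes of bounded index. Their envelopes are bounded in $L_2(P)$ and are uniformly $O(n^{1/6})$, so the Lindeberg condition holds. Their means tend to zero, and their squared $L_2(P)$ distances tend uniformly to $\Sigma(s-t)$. The central limit theorem for classes changing with $n$ \citep[Theorem~2.11.22]{vw1996} shows that $H_n-\E H_n$ converges to $G$. Assumption~\ref{asp:risk} gives the limit of $\E H_n$.
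\end{proof}

\subsection{Proofs from Section~\ref{SS:limit}}
\label{proofs:limit}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Put $\beta_n=n^{1/3}\omega_n$, and suppose first that $\beta>0$. The posterior density of $t=n^{1/3}(\theta-\theta^\star)$ is proportional to $\pi_0(\theta^\star+n^{-1/3}t)e^{\beta_nH_n(t)}$. Lemma~\ref{lem:tail} applies for large $n$, with $L_{n,n^{-1/3}}$ in place of $L$. Hence $n^{1/3}(\tilde\theta_n-\theta^\star)$ and $n^{1/3}(\hat\theta_n-\theta^\star)$ have bounded moments of all orders. Also, the expected posterior integral of $1+|t|$ over $|t|>r$ tends to zero as $r\to\infty$, uniformly in large $n$.

On the ball $|t|\le r$, the field $H$ is continuous and has an almost surely unique maximizer \citep[Lemma~2.6]{kp1990}. Along any sequence of paths converging uniformly to such a path, the posterior restricted to the ball converges. The limit is the normalized restriction of $f_\beta$, in total variation, if $\beta<\infty$. It is the point mass at the maximizer, weakly, if $\beta=\infty$. Use Lemma~\ref{lem:emp} and the extended continuous mapping theorem, and let $r\to\infty$. It follows that $n^{1/3}(\tilde\theta_n-\theta^\star)$ converges in distribution to $m_\beta$, or to $\hat t$ if $\beta=\infty$. In the same way $n^{1/3}(\hat\theta_n-\theta^\star)$ converges to $\hat t$. The moment bounds and Assumption~\ref{asp:risk} give convergence of the risks.

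Now let $\beta=0$. Put $\delta=(n\omega_n)^{-1/2}=n^{-1/3}\beta_n^{-1/2}$, so that $n^{1/3}\delta^2\to0$. The posterior density of $u=(\theta-\theta^\star)/\delta$ is proportional to $k_n(u)e^{e_n(u)}$, where
\[ k_n(u)=\pi_0(\theta^\star+\delta u)e^{-\delta^{-2}\{R(\theta^\star+\delta u)-R(\theta^\star)\}},\qquad |e_n(u)|\le\beta_n^{3/4}L_{n,\delta}(1+|u|). \]
We set $k_n=e_n=0$ when $\theta^\star+\delta u\notin\Theta$. By Assumptions~\ref{asp:risk} and~\ref{asp:prior}, for some $c>0$,
\[ |k_n(u)-\pi_0(\theta^\star)e^{-u^\top Vu/2}|\lesssim\delta(1+|u|^3)e^{-c|u|^2}\quad\text{on }\RR^d. \]
So on the event $\beta_n^{3/4}L_{n,\delta}\le1$, the posterior mean of $u$ and the total variation distance from $\nm(0,V^{-1})$ are both $O(\delta+\beta_n^{3/4}L_{n,\delta})$. Off that event, Lemma~\ref{lem:tail} gives the same bound on the mean. Thus
\[ n^{1/3}|\tilde\theta_n-\theta^\star|\lesssim n^{1/3}\delta^2+\beta_n^{1/4}L_{n,\delta}, \]
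and every moment of the right side tends to zero.
\end{proof}

\subsection{Proofs from Section~\ref{SS:main}}
\label{proofs:main}

Replace $H(t)$ by $\beta H((\beta V)^{-1/2}t)$. This replaces $V$ by $I$, the constant $\beta$ by $1$, and $\mu$ by $\beta^{3/2}\mu$. It multiplies both $\rho(\beta)$ and $\rho(\infty)$ by $\beta$. So, except in the proof of Proposition~\ref{prop:identities}(c), we assume that
\[ V=I,\qquad\beta=1,\qquad\Sigma(t)=\int|v^\top t|\,\mu(dv), \]
and we write $f$ and $m$ for $f_1$ and $m_1$.

The first identity below is known in the physics of disordered systems as a consequence of statistical tilt symmetry \citep{schulz}. For $d=1$, the last is the known relation between the maximum of a Brownian motion minus a parabola and its location \citep{groeneboom2011,janson}.

\begin{lemma}
\label{lem:sym}
We have $\E(TT^\top)=I+\E(mm^\top)$, $\E G(T)=2\E|m|^2$ and $\E G(\hat t)=2\E|\hat t|^2$.
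\end{lemma}

\begin{proof}
Let $\Psi(a,c,x)=\E\log\int\exp\{aG(t)-\frac c2|t|^2+x^\top t\}\,dt$. By Lemma~\ref{lem:tail}, the first two derivatives of the logarithm are bounded near $(1,1,0)$ by a polynomial in $L$. So we may differentiate under the expectation.

The field $G(x+\cdot)-G(x)$ has the law of $G$, and $\E G(x)=0$. Therefore $\Psi(1,1,x)=\Psi(1,1,0)+\frac12|x|^2$. Taking the Hessian at $x=0$ shows that the covariance matrix of $f$ has expectation $I$. This is the first identity.

The substitution $t=ru$ gives $\Psi(1,1,0)=d\log r+\Psi(r^{1/2},r^2,0)$. Differentiating at $r=1$ gives $0=d+\frac12\E G(T)-\E|T|^2$, and the second identity follows from the first.

Similarly, $\E\max_t\{r^{1/2}G(t)-\frac12r^2|t|^2\}$ does not depend on $r$. Near $r=1$ the maximum is Lipschitz in $r$, with constant $O((1+L)^2)$. Since $\hat t$ is unique, its derivative at $r=1$ is $\frac12G(\hat t)-|\hat t|^2$. This has mean zero, which is the third identity.
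\end{proof}

Next we describe the field as seen from $T$. The construction is that of F\"ollmer's drift \citep{follmer,lehec}, applied conditionally on $T$. Let $(G_r)_{0\le r\le1}$ be a jointly continuous centered Gaussian process with
\[ \E\{G_r(s)G_{r'}(t)\}=\min(r,r')K(s,t),\qquad G_1=G. \]
Given this whole process, draw $T$ and $T'$ independently from $f$. Let $\F_r$ be generated by $T$ and $(G_\tau)_{\tau\le r}$. Let $\nu_r$ be a jointly measurable version of the conditional law of $T'$ given $\F_r$. Define
\[ \zeta(y)=\int v\,\sign(v^\top y)\,\mu(dv),\qquad \zeta_r=\int\zeta(t'-T)\,\nu_r(dt')=\E\{\zeta(T'-T)\mid\F_r\}. \]
For all $y$ and $s$,
\begin{equation}
\label{eq:subgrad}
\zeta(y)^\top y=\Sigma(y),\qquad |\zeta(y)^\top s|\le\Sigma(s).
\end{equation}

\begin{lemma}
\label{lem:couple}
The process
\begin{equation}
\label{eq:B}
B_r(u)=G_r(u)-\int_0^r\!\!\int\{K(u,T)-K(u,t')\}\,\nu_\tau(dt')\,d\tau
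\end{equation}
has the law of $(G_r)$, and its increments after time $r$ are independent of $\F_r$. In particular it is independent of $T$. Almost surely, for all $s\in\RR^d$,
\begin{equation}
\label{eq:couple}
G(T+s)-G(T)\ \ge\ B_1(T+s)-B_1(T)-\tfrac12\Sigma(s)-\tfrac12\int_0^1\zeta_r^\top s\,dr.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Sigma$ is a norm, $0\le K(u,t)\le\Sigma(u)$, and $K(u,t)$ is Lipschitz in $u$ uniformly in $t$. So $B$ is jointly continuous.

Fix $u\ne0$ and $r<r'$, and put $\Delta=G_{r'}(u)-G_r(u)$. Gaussian regression gives $G=G^\perp+\Delta K(u,\cdot)/\Sigma(u)$, where $\Delta$ is independent of the pair $(G^\perp,(G_\tau)_{\tau\le r})$ and has variance $(r'-r)\Sigma(u)$. With $G^\perp$ held fixed,
\[ \frac{\partial f(t)}{\partial\Delta}=\frac{f(t)}{\Sigma(u)}\int\{K(u,t)-K(u,t')\}f(t')\,dt', \]
which is at most $f(t)$ in absolute value. Let $\psi(t)$ be a bounded measurable function of $t$ and $(G_\tau)_{\tau\le r}$. Gaussian integration by parts in $\Delta$ gives
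\[ \E\{\psi(T)\Delta\}=\int\E\{\psi(t)f(t)\Delta\}\,dt=(r'-r)\,\E[\psi(T)\{K(u,T)-K(u,T')\}]. \]
By the tower property, $B_r(u)$ is therefore a continuous $(\F_r)$-martingale. It differs from $G_r(u)$ by a continuous process of finite variation, so the quadratic covariation of $B(u)$ and $B(u')$ is $rK(u,u')$. L\'evy's characterization, applied to finite sets of points $u$, gives the assertions about the law of $B$.

For $y=t'-T$, direct calculation gives
\[ K(T+s,T)-K(T+s,t')-K(T,T)+K(T,t')=-\tfrac12\{\Sigma(s)+\Sigma(y)-\Sigma(y-s)\}. \]
By \eqref{eq:subgrad}, $\Sigma(y)-\Sigma(y-s)\le\zeta(y)^\top s$. Substituting in \eqref{eq:B} proves \eqref{eq:couple}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identities}]
(a) Lemma~\ref{lem:sym} gives $\E H(\hat t)=\frac32\rho(\infty)$ and $\E H(T)=\frac32\rho(1)-\frac d2$.

(b) Evaluate \eqref{eq:B} at $r=1$ and $u=T$. By independence $\E B_1(T)=0$. Since $T$ and $T'$ have the same law,
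\[ 2\rho(1)=\E G(T)=\E\{K(T,T)-K(T,T')\}=\tfrac12\E\Sigma(T-T'). \]
By Lemma~\ref{lem:sym}, $\E\{v^\top(T-T')\}^2=2$ for each unit vector $v$. The total mass of $\mu$ is $\tr\Omega$, so $\E\Sigma(T-T')\le2^{1/2}\tr\Omega$.

(c) Here $\beta$ varies. Let $J(\beta)=\E\log\int e^{\beta\{H(t)-H(\hat t)\}}dt$. By (a),
\[ -\beta J'(\beta)=\tfrac d2+\tfrac32\beta\{\rho(\infty)-\rho(\beta)\}. \]
Fix $a\in(0,\frac12)$. The $a$-H\"older constants of $G$ on the unit lattice cubes are identically distributed and have all moments. A union bound over cubes and Lemma~\ref{lem:tail} give an integrable variable $C$ with $H(\hat t+s)\ge H(\hat t)-C|s|^a$ for $|s|\le1$. Restricting the integral to $|t-\hat t|\le\beta^{-1/a}$ gives $J(\beta)\ge-(d/a)\log\beta-O(1)$ as $\beta\to\infty$. Hence $\liminf\{-\beta J'(\beta)\}\le d/a$. Let $a\uparrow\frac12$.
\end{proof}

We now construct a normally distributed point at which the field is large. The frequencies of the field are revealed from low to high, and the point moves along the gradient of each new component. The idea of ascending in many small orthogonal increments is borrowed from optimization algorithms for spin glasses \citep{subag,montanari}. In the present form the gain can be computed exactly in every dimension.

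For a positive definite matrix $Q$, write
\[ \sigma_v=(v^\top Qv)^{1/2},\qquad \mathcal N(Q)=\int\frac{vv^\top}{\sigma_v}\,\mu(dv). \]
Define the constant
\[ g=(8/\pi)^{1/2}\int_0^1e^{-(1-y^2)^2/2}\,dy. \]
Since $\int_0^1(1-y^2)^2dy=8/15$, Jensen's inequality gives
\begin{equation}
\label{eq:g}
1.49<(8/\pi)e^{-8/15}\le g^2\le8/\pi.
\end{equation}

\begin{lemma}
\label{lem:point}
Let $Q$ be positive definite, let $N=\mathcal N(Q)$, and let $\Gamma$ satisfy $\Gamma N\Gamma^\top=Q$. There is a coupling of a copy $G'$ of $G$ with a vector $S\sim\nm(0,Q)$ such that $\E G'(S)=g\tr(\Gamma N)$.
\end{lemma}

\begin{proof}
Put $w=v/\sigma_v$, so that $w^\top Qw=1$. Let $\xi$ and $\xi'$ be independent Gaussian white noises in the variables $(x,v)$, $x>0$, with control measure
\[ \Lambda(dx,dv)=\pi^{-1}dx\,\sigma_v\,\mu(dv). \]
We treat $x$ as time. Define the continuous Gaussian martingale
\[ M_x=(2\pi)^{1/2}\int_{x'\le x}(1+x')^{-3/2}\,\Gamma w\ \xi(dx',dv),\qquad S=M_\infty. \]
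Then $S-M_x$ is independent of the noise up to time $x$ and has law $\nm(0,(1+x)^{-2}Q)$. In particular $S\sim\nm(0,Q)$. Define the It\^o integrals
\begin{align*}
G'(u)={}&\int x^{-1}\bigl[\sin\{xw^\top(u-M_x)\}+\sin(xw^\top M_x)\bigr]\,\xi(dx,dv)\\
&+\int x^{-1}\bigl[\cos\{xw^\top(u-M_x)\}-\cos(xw^\top M_x)\bigr]\,\xi'(dx,dv).
\end{align*}
We have $G'(0)=0$. The random phase $xw^\top M_x$ cancels from the quadratic variation of $G'(u)-G'(u')$. That variation is thus deterministic at all times, and its total is
\[ \int2x^{-2}\bigl[1-\cos\{xw^\top(u-u')\}\bigr]\,\Lambda(dx,dv)=\Sigma(u-u'). \]
By polarization all covariations are deterministic. So $G'$ is centered Gaussian with covariance $K$, and we take its continuous version.

Let $\varphi_\tau$ be the $\nm(0,\tau Q)$ density. Fix $\eps\in(0,1)$ and put $\tau_x=\eps+(1+x)^{-2}$. The conditional expectation of $\varphi_\eps(S-u)$ at time $x$ is $\varphi_{\tau_x}(M_x-u)$. This is a bounded martingale with differential $(\nabla\varphi_{\tau_x})(M_x-u)^\top dM_x$. By the It\^o isometry, $\E\{G'(u)\varphi_\eps(S-u)\}$ equals
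\[ (2\pi)^{1/2}\,\E\!\int\frac{\sin\{xw^\top(u-M_x)\}+\sin(xw^\top M_x)}{x(1+x)^{3/2}}\,(\Gamma w)^\top(\nabla\varphi_{\tau_x})(M_x-u)\,\Lambda(dx,dv). \]
Integrate over $u\in\RR^d$. Fubini's theorem applies, because the numerator is at most $x|w^\top u|$ in absolute value and $\eps\le\tau_x\le2$. Integrate by parts in $u$, and use
\[ \int\cos\{xw^\top(u-M_x)\}\,\varphi_{\tau_x}(M_x-u)\,du=e^{-x^2\tau_x/2},\qquad \int w^\top\Gamma w\,\sigma_v\,\mu(dv)=\tr(\Gamma N). \]
The result is
\[ \E\int G'(u)\varphi_\eps(S-u)\,du=(2/\pi)^{1/2}\tr(\Gamma N)\int_0^\infty(1+x)^{-3/2}e^{-x^2\tau_x/2}\,dx. \]
Let $\eps\downarrow0$. The inner integral on the left tends to $G'(S)$. It is dominated by a constant times $(1+|S|)\sup_u|G'(u)|/(1+|u|)$, which is integrable. On the right, the substitution $y=(1+x)^{-1/2}$ identifies the limit as $g\tr(\Gamma N)$.
\end{proof}

It remains to choose $Q$. We use a fixed point, similar in spirit to the change of coordinates of \citet{lewis}, which makes all the matrices in the proof commute. Put $c_0=(2/\pi)^{1/2}$ and $\kappa=1.38$, so that
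\begin{equation}
\label{eq:kappa}
c_0+3^{-1/2}<\kappa,\qquad \tfrac12(c_0+3^{1/2})<\kappa,\qquad g^2-\kappa>0.11.
\end{equation}

\begin{lemma}
\label{lem:fixed}
There is a matrix $N\succeq\Omega$ such that, with $A=(I+\kappa N)^{-1}$ and $Q=g^2ANA$, we have $N=\mathcal N(Q)$.
\end{lemma}

\begin{proof}
Let $q(x)=g^2x/(1+\kappa x)^2$ and $c=g^2/(1+\kappa)^2$. For $0<\eps<1$ and $x\in[\eps,\eps^{-1}]$, we have $c\eps\le q(x)\le g^2/(4\kappa)<1$. So if $\eps I\preceq N\preceq\eps^{-1}I$, then
\[ \Omega\preceq\mathcal N(q(N))\preceq(c\eps)^{-1/2}\Omega. \]
For small $\eps$, the continuous map $N\mapsto\mathcal N(q(N))$ therefore sends the compact convex set $\{\eps I\preceq N\preceq\eps^{-1}I\}$ into itself. Brouwer's theorem gives a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N$, $A$ and $Q$ from Lemma~\ref{lem:fixed}, and put $\Gamma=gA$, so that $\Gamma N\Gamma^\top=Q$. We will use the identities
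\begin{equation}
\label{eq:traces}
\int\sigma_v\,\mu(dv)=\tr(NQ),\qquad \int\frac{\E(v^\top AT)^2}{\sigma_v}\,\mu(dv)=\E(T^\top ANAT)=:D.
\end{equation}

\emph{Step 1: the trial point.} With $B$ as in Lemma~\ref{lem:couple}, set
\[ \tilde B_r(u)=B_r(T-AT+u)-B_r(T-AT). \]
Since $T$ is $\F_0$-measurable and $G$ has stationary increments, $\tilde B$ again has the law of $(G_r)$, with increments after time $r$ independent of $\F_r$. Using an independent uniform variable, generate $S$ from $\tilde B_1$ so that $(\tilde B_1,S)$ has the joint law in Lemma~\ref{lem:point}. Then $(\tilde B,S)$ is independent of $T$. Our step is
\[ s=S-AT. \]
Because $B$ is independent of $T$, we have $\E\{B_1(T-AT)-B_1(T)\}=0$. Hence
\begin{equation}
\label{eq:gain}
\E\{B_1(T+s)-B_1(T)\}=\E\tilde B_1(S)=g^2\tr(AN).
\end{equation}
Because $S$ is centered and independent of $T$,
\begin{equation}
\label{eq:quad}
\tfrac12\E(|T|^2-|T+s|^2)=\E\bigl(T^\top AT-\tfrac12|AT|^2\bigr)-\tfrac12\tr Q.
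\end{equation}

\emph{Step 2: the cone in \eqref{eq:couple}.} If $W\sim\nm(0,\sigma^2)$, the function $y\mapsto\E|W+y|$ is even, equals $c_0\sigma$ at zero, and has second derivative at most $c_0/\sigma$. So $\E|W+y|\le c_0\{\sigma+y^2/(2\sigma)\}$. Apply this to $W=v^\top S$, conditionally on $T$, and integrate over $v$. By \eqref{eq:traces},
\begin{equation}
\label{eq:cone}
\E\Sigma(s)\le c_0\tr(NQ)+\tfrac12c_0D.
\end{equation}

\emph{Step 3: the linear term in \eqref{eq:couple}.} Let $S_r=\E(S\mid\F_r)=\E(S\mid\tilde B_r)$ and $\bar S=\int_0^1S_r\,dr$. Recall that $\zeta_r=\E\{\zeta(T'-T)\mid\F_r\}$. Conditioning on $\F_r$ and then using \eqref{eq:subgrad},
\[ \E\int_0^1\zeta_r^\top s\,dr=\int_0^1\E\{\zeta(T'-T)^\top(S_r-AT)\}\,dr\le\E\Sigma(\bar S-AT). \]
The variable $v^\top S_1$ is a centered function of $\tilde B_1$ with variance at most $\sigma_v^2$. By Mehler's formula, conditioning on $\tilde B_r$ multiplies the variance of its $j$th Wiener chaos component by $r^j$. Hence $\E(v^\top S_r)^2\le r\sigma_v^2$. Since $S_r$ is a martingale,
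\[ \E(v^\top\bar S)^2\le\sigma_v^2\int_0^1\!\!\int_0^1\min(r,r')\,dr\,dr'=\sigma_v^2/3. \]
Also $\bar S$ is centered and independent of $T$. Therefore
\[ \E|v^\top(\bar S-AT)|\le\bigl\{\sigma_v^2/3+\E(v^\top AT)^2\bigr\}^{1/2}\le3^{-1/2}\sigma_v+\frac{3^{1/2}}{2\sigma_v}\,\E(v^\top AT)^2. \]
Integrating over $v$ gives
\begin{equation}
\label{eq:linear}
\E\int_0^1\zeta_r^\top s\,dr\le3^{-1/2}\tr(NQ)+\tfrac12\,3^{1/2}D.
\end{equation}

\emph{Step 4: conclusion.} Inequality \eqref{eq:couple} holds for all steps simultaneously, so it applies to our random $s$. Combine it with $H(\hat t)\ge H(T+s)$, with \eqref{eq:gain}--\eqref{eq:linear}, and with the first two inequalities in \eqref{eq:kappa}:
\begin{align*}
\E\{H(\hat t)-H(T)\}
&\ge g^2\tr(AN)-\tfrac12\tr\{(I+\kappa N)Q\}+\E\bigl\{T^\top AT-\tfrac12T^\top A(I+\kappa N)AT\bigr\}\\
&=\tfrac12g^2\tr(AN)+\tfrac12\E(T^\top AT).
\end{align*}
By Lemma~\ref{lem:sym}, $\E(T^\top AT)\ge\tr A=d-\kappa\tr(AN)$. Thus
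\[ \E\{H(\hat t)-H(T)\}\ge\tfrac d2+\tfrac12(g^2-\kappa)\tr(AN). \]
Finally, use Proposition~\ref{prop:identities}(a), the bound $N\succeq\Omega$, and the last inequality in \eqref{eq:kappa}:
\[ \rho(\infty)-\rho(1)\ge\frac{g^2-\kappa}3\sum_{j=1}^d\frac{\lambda_j}{1+\kappa\lambda_j}\ge\frac{0.11}{3\times1.38}\sum_{j=1}^d\frac{\lambda_j}{1+\lambda_j}\ge\frac1{40}\sum_{j=1}^d\frac{\lambda_j}{1+\lambda_j}. \]
Undoing the rescaling at the start of this subsection gives the theorem.
\end{proof}

\subsection{Proofs from Section~\ref{SS:scale}}
\label{proofs:scale}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Choose a subsequence that attains the upper limit and along which $n^{1/3}\omega_n\to\beta\in[0,\infty]$. By Theorem~\ref{thm:main}, $\rho(\infty)>0$, so Proposition~\ref{prop:limit} shows that the upper limit is $\rho(\beta)/\rho(\infty)$. This is less than one if $\beta<\infty$, by Theorem~\ref{thm:main} and $\rho(0)=0$. If $n^{1/3}\omega_n$ is unbounded, some subsequence has $\beta=\infty$, and the upper limit is one. For $d=1$, the proof of Proposition~\ref{prop:limit} shows that $n^{2/3}$ times the two mean squared errors tend to $\rho(\beta)/V$ and $\rho(\infty)/V$, so the same argument applies.
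\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:cover}]
The interval covers $\theta^\star$ exactly when $U_n=\Pi_n(\theta\le\theta^\star)$ lies in $[\alpha/2,1-\alpha/2]$. Consider a subsequence with $n^{1/3}\omega_n\to\beta$, and use the posterior limits in the proof of Proposition~\ref{prop:limit}.

If $\beta=0$, then $U_n\to\frac12$ in probability and $c_n\to1$. If $\beta=\infty$, note that $\hat t\ne0$ almost surely, by the law of the iterated logarithm at zero. So $U_n$ converges in distribution to $1\{\hat t<0\}$ and $c_n\to0$. Together with Theorem~\ref{thm:all}, this proves (a) and the first claim in (b).

If $0<\beta<\infty$, then $U_n$ converges in distribution to $U(\beta)=\int_{-\infty}^0f_\beta$. Given the residual of $G$ after regression on $G(1)$, the variable $U(\beta)$ is strictly decreasing in $G(1)$, so its law has no atoms. It is also continuous in $\beta$ along each path. Hence the limiting coverage exists and is continuous in $\beta$. As $\beta\to\infty$ it tends to zero, since $U(\beta)\to1\{\hat t<0\}$. By rescaling, $U(\beta)$ has the law of $U(1)$ computed from the field $\beta^{3/4}G$. So $U(\beta)\to\frac12$ in probability as $\beta\to0$, and the limiting coverage tends to one. The intermediate value theorem completes the proof.
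\end{proof}

\end{document}
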